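\documentclass[letterpaper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{bbm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pt}{\partial_t}
\newcommand{\U}{\mathcal{U}}
\newcommand{\yb}{\overline{y}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Qo}{{Q_\omega}}
\newcommand{\Fin}{\hfill$\Box$}

\title{\bf Lagrangian formulations of parabolic null controllability:\\
a short proof by completing squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez-Cara, Morales and Souza approximate null controls of linear parabolic
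equations by truncating the state weight of the Fursikov--Imanuvilov problem at a
level~$R$. Their main theorem identifies the solution of the truncated problem through
the unique saddle-point of a Lagrangian, and a companion theorem does the same for an
Augmented Lagrangian. We prove both, for any weights bounded away from zero, by solving
one coercive linear equation and expanding two squares. No duality or minimax theorem
is used. Taking as known the null controllability of the equation, we also prove the
strong convergence of the controls as $R\to+\infty$ without any compactness argument,
for weights that are in addition bounded up to time~$T/2$. For the Carleman weights,
we recover the bound $O(R^{-1}\log R)$ for the $H^1_0$ norm of the final state as
$R\to+\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Fix a time $T>0$, a bounded $C^2$ domain $\Omega\subset\mathbb{R}^d$ and a non-empty
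open set $\omega\subset\Omega$. Write $Q=\Omega\times(0,T)$, $\Qo=\omega\times(0,T)$
and $\Sigma=\partial\Omega\times(0,T)$. The controlled system is
\begin{equation}\label{state}
\begin{cases}
Ly:=\pt y-\operatorname{div}(a\nabla y)+by=v\mathbbm{1}_\omega&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot\,,0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
with $a\in W^{1,\infty}(Q)$, $a\geq a_0>0$, $b\in L^\infty(Q)$, $y_0\in L^2(\Omega)$
and $v\in L^2(\Qo)$. One calls $v$ a \emph{null control} if $y(\cdot\,,T)=0$.

Norms and scalar products in $L^2(Q)$ and $L^2(\Qo)$ carry the subscripts $Q$ and
$\Qo$. Those in $L^2(\Omega)$ carry none. Constants denoted by $C$ or $c$ are positive
and depend neither on $y_0$ nor on the parameter $R$ introduced below.

By the usual energy estimate, the weak solution of \eqref{state} belongs to
$C^0([0,T];L^2(\Omega))$, with norm at most $C(\|y_0\|+\|v\|_\Qo)$. Hence
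\[
y=Mv+\yb,
\]
where $\yb$ is the uncontrolled solution and $M:L^2(\Qo)\to L^2(Q)$ is linear and
bounded. We write $M^*$ for the adjoint of $M$.

Throughout the paper, $\rho$ and $\rho_0$ are measurable functions with
\begin{equation}\label{H0}
\rho\geq\rho_*\quad\text{and}\quad\rho_0\geq\rho_*\quad\text{in }Q,
\quad\text{for some constant }\rho_*>0,
\end{equation}
and $\U$ is the Hilbert space of controls $v$ such that
$\|v\|_\U:=\|\rho_0v\|_\Qo<+\infty$. Following Fursikov and Imanuvilov~\cite{FI},
consider the problem
\begin{equation}\label{FIproblem}
\begin{cases}
\text{Minimize } I(v):=\dfrac12\|\rho\,(Mv+\yb)\|_Q^2+\dfrac12\|v\|_\U^2
\in[0,+\infty],\\[2mm]
\text{Subject to } v\in\U.
\end{cases}
\end{equation}
If $\rho$ blows up exponentially as $t\to T^-$, every control of finite cost is a null
control.

Fern\'andez-Cara, Morales and Souza~\cite{FMS} replace $\rho$ by $\min(R,\rho)$ and
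solve the resulting problem with algorithms of the Uzawa kind. The method rests on
\cite[Theorem~3.1]{FMS}: the truncated problem and its dual have unique solutions,
which form the unique saddle-point of a Lagrangian and are linked by explicit formulas.
Our purpose is to give an elementary proof of this theorem and of its Augmented
Lagrangian version \cite[Theorem~3.2]{FMS}, assuming only \eqref{H0} on the weights.
Under two further conditions, both satisfied by the weights of~\cite{FMS}, we also
treat the limit $R\to+\infty$, which is the subject of
\cite[Propositions~2.5 and~2.6]{FMS}.

\subsection{Literature}

Null controllability is due to Lebeau and Robbiano~\cite{LR} for the heat equation and
to Fursikov and Imanuvilov~\cite{FI} for general parabolic equations; see~\cite{IY} for
Lipschitz diffusion coefficients. The computation of controls by duality goes back to
Carthel, Glowinski and Lions~\cite{CGL}. In one space dimension, Fern\'andez-Cara and
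M\"unch studied \eqref{FIproblem} by a primal method in~\cite{FM1}, where
well-posedness is noted for general weights, and by duality applied to approximate
problems in~\cite{FM2}. M\"unch and Souza~\cite{MS} used an Augmented Lagrangian in a
related mixed formulation. For such Lagrangians in general, see~\cite{FG}.

The closest work is \cite{FMS}, and we know of no other proof of its results. The
arguments compare as follows.
\begin{itemize}
\item In \cite{FMS}, the saddle-point theorem is obtained by introducing a family of
perturbed problems, computing its convex conjugate and invoking the duality theory of
Ekeland and Temam~\cite{ET}. At the very end, the extremality relations are recognized
as the vanishing of two squares. We write these squares at an \emph{arbitrary} point
instead of the optimal one. The whole theorem can then be read from one identity,
\eqref{key} below, and the only general result needed is the Riesz representation
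theorem.

\item The Augmented Lagrangian is handled in \cite{FMS} by passing from the
non-augmented problem to the augmented one and back. Here it just contributes a third
square, and all parameters $K\geq0$ are treated together.

\item The convergence proof in \cite{FMS} starts from a minimizer of
\eqref{FIproblem} provided by a weighted Carleman inequality. It then uses weakly
convergent subnets, parabolic compactness, lower semicontinuity and convergence of
norms. Here one inequality, \eqref{cauchy}, shows that the controls form a Cauchy
family, and the minimizer is obtained as their limit.
\end{itemize}

The devices we use are classical. Writing a duality gap as a sum of squares is the
idea behind the Prager--Synge identity~\cite{PS} and its generalizations, see~\cite{BK}.
An analogue of \eqref{pythagoras} for elliptic control problems is in
\cite[Theorem~3.4]{Mali}. The Cauchy argument is modelled on the theory of monotone
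sequences of quadratic forms \cite[Chapter~VIII]{Kato}. The coercive operator
$\Lambda_R$ below appears in \cite[Section~4.1]{FMS}, where it serves to study the
algorithms. Finally, the time cut-off used to estimate the final state is taken
from~\cite{FMS}; there we only make the choices explicit.

\subsection{Plan of the paper}

Section~\ref{sec:trunc} solves the truncated problem and studies the limit
$R\to+\infty$. Section~\ref{sec:lagr} contains the two saddle-point theorems. It
depends only on Lemma~\ref{lem:system} and can be read right after it. Some
consequences of the proofs are collected in Section~\ref{sec:comments}.

\section{The truncated extremal problem}\label{sec:trunc}

The following conditions on the weights will be needed only for the passage to the
limit:
\begin{gather}
\rho\text{ and }\rho_0\text{ are bounded in }\Omega\times(0,T/2),\label{H1}\\
\min(\rho,\rho_0)\geq\kappa\,e^{\gamma/(T-t)}\text{ in }Q,
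\text{ for some }\gamma>0\text{ and }\kappa\in(0,1].\label{H2}
\end{gather}
The Carleman weights of \cite{FMS} are
\[
\rho(x,t)=\exp\Big(K_1\,\frac{e^{K_2}-e^{\eta^0(x)}}{T-t}\Big),\qquad
\rho_0(x,t)=(T-t)^{3/2}\rho(x,t),
\]
for a suitable $\eta^0\in C^2(\overline\Omega)$ and large $K_1,K_2$. They satisfy
\eqref{H0}, \eqref{H1} and \eqref{H2} whenever $K_1>0$ and $K_2>\max\eta^0$: take
$2\gamma=K_1(e^{K_2}-e^{\max\eta^0})$ and
$\rho_*=\kappa=\min\{1,\inf_{s>0}s^{3/2}e^{\gamma/s}\}$.

\subsection{Existence and convergence}

For $R>0$, put $\rho_R:=\min(R,\rho)$ and
\[
J_R(y,v):=\frac12\|\rho_Ry\|_Q^2+\frac12\|v\|_\U^2 .
\]
The functions $\rho_R$, $\rho_R^{-1}$ and $\rho_0^{-1}$ are bounded. The truncated
problem is
\begin{equation}\label{primal}
\begin{cases}
\text{Minimize } I_R(v):=J_R(Mv+\yb,v),\\
\text{Subject to } v\in\U.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:system}
For every $R>0$, the system
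\begin{equation}\label{system}
y=Mv+\yb,\qquad y=-\rho_R^{-2}q,\qquad v=\rho_0^{-2}M^*q
\end{equation}
has exactly one solution $(y_R,v_R,q_R)\in L^2(Q)\times\U\times L^2(Q)$. Moreover,
with $m_R:=I_R(v_R)$,
\begin{equation}\label{pythagoras}
I_R(v_R+w)=m_R+\frac12\|\rho_RMw\|_Q^2+\frac12\|w\|_\U^2\qquad\forall w\in\U.
\end{equation}
\end{lemma}

\begin{proof}
Given $q\in L^2(Q)$, the last two equations define $y\in L^2(Q)$ and $v\in\U$. The
first one then reads
\[
\Lambda_Rq:=\rho_R^{-2}q+M(\rho_0^{-2}M^*q)=-\yb .
\]
The operator $\Lambda_R$ is bounded and symmetric on $L^2(Q)$, and
$(\Lambda_Rq,q)_Q\geq R^{-2}\|q\|_Q^2$. Thus $(\Lambda_R\,\cdot\,,\cdot)_Q$ is an
equivalent scalar product, and the Riesz theorem gives exactly one solution.

To get \eqref{pythagoras}, expand the left-hand side. The cross term is
\[
(\rho_R^2y_R,Mw)_Q+(\rho_0v_R,\rho_0w)_\Qo=-(q_R,Mw)_Q+(M^*q_R,w)_\Qo=0.\qedhere
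\]
\end{proof}

In particular, $v_R$ is the only solution of \eqref{primal}.

Problem \eqref{FIproblem} is meaningful only if some control has finite cost. For
this, and for nothing else, we quote the null controllability theorem \cite{FI,IY}:
\emph{for every $y_0\in L^2(\Omega)$ there is $v\in L^2(\omega\times(0,T/2))$, of norm
at most $C\|y_0\|$, such that the solution of \eqref{state} vanishes at $t=T/2$.}
If this control is extended by zero, the state stays at zero after $T/2$. So,
under~\eqref{H1},
\begin{equation}\label{finite}
m_R\leq m:=\inf_{\U}I\leq C\|y_0\|^2\qquad\forall R>0.
\end{equation}

\begin{proposition}\label{prop:conv}
Assume \eqref{H0} and \eqref{H1}. Then \eqref{FIproblem} has a unique solution
$\widehat v$. With $\widehat y:=M\widehat v+\yb$, one has
\[
v_R\to\widehat v\ \text{ strongly in }\U\quad\text{and}\quad
\rho_Ry_R\to\rho\widehat y\ \text{ strongly in }L^2(Q)\quad\text{as }R\to+\infty.
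\]
\end{proposition}

\begin{proof}
If $S\geq R$, then $I_R\leq I_S$, and \eqref{pythagoras} gives
\begin{equation}\label{cauchy}
\frac12\|v_S-v_R\|_\U^2\leq I_R(v_S)-m_R\leq m_S-m_R.
\end{equation}
Thus $m_R$ is nondecreasing, and by \eqref{finite} it has a finite limit
$m_\infty\leq m$. By \eqref{cauchy} again, $v_R$ converges in $\U$ to some
$\widehat v$.

For each $R$, we have $I_R(\widehat v)=\lim_{S\to+\infty}I_R(v_S)\leq m_\infty$.
Monotone convergence yields $I(\widehat v)\leq m_\infty$. Hence $\widehat v$ solves
\eqref{FIproblem} and $m_\infty=m$.

If $v$ is any solution of \eqref{FIproblem}, then by \eqref{pythagoras}
\[
\frac12\|\rho_RM(v-v_R)\|_Q^2+\frac12\|v-v_R\|_\U^2=I_R(v)-m_R\leq m-m_R\to0.
\]
Therefore $v=\widehat v$ and $\rho_R(\widehat y-y_R)\to0$ in $L^2(Q)$. Finally,
$\rho_R\widehat y\to\rho\widehat y$ in $L^2(Q)$ by dominated convergence.
\end{proof}

\subsection{An estimate of the final state}

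We recall a standard energy estimate. If $f\in L^2(Q)$ and $z$ is the weak solution of
$Lz=f$ with zero initial and boundary data, then
\begin{equation}\label{energy}
\|z(\cdot\,,T)\|_{H^1_0(\Omega)}\leq C\|f\|_Q.
\end{equation}
Indeed, testing the Galerkin approximations with their time derivatives and using
Poincar\'e's inequality, one gets
$\frac{d}{dt}\int_\Omega a|\nabla z|^2\,dx\leq C\int_\Omega a|\nabla z|^2\,dx+\|f\|^2$,
and Gronwall's lemma applies.

\begin{proposition}\label{prop:rate}
Assume \eqref{H0}, \eqref{H1} and \eqref{H2}. Then
\begin{equation}\label{rate}
\|y_R(\cdot\,,T)\|_{H^1_0(\Omega)}\leq C\,\frac{1+|\log R|}{R}\,\|y_0\|
\qquad\forall R>0.
\end{equation}
\end{proposition}

\begin{proof}
Define $\delta\in(0,T]$ by $\delta^{-1}=T^{-1}+\gamma^{-1}|\log R|$. By \eqref{H2},
both $\rho_R$ and $\rho_0$ are at least $\kappa R$ for $t>T-\delta$. Let
$\psi(t):=\delta^{-1}\max(0,t-T+\delta)$. The function $z:=\psi y_R$ has zero initial
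and boundary data, equals $y_R$ at $t=T$ and satisfies
$Lz=\psi v_R\mathbbm{1}_\omega+\psi'y_R$. Consequently,
\[
\|Lz\|_Q\leq\frac{\|v_R\|_\U+\delta^{-1}\|\rho_Ry_R\|_Q}{\kappa R}
\leq\frac{1+\delta^{-1}}{\kappa R}\sqrt{2m_R},
\]
and \eqref{rate} follows from \eqref{energy} and \eqref{finite}.
\end{proof}

\begin{remark}
In \cite[Proposition~2.6]{FMS}, the bound is printed as $C|\log R|/R$ for all $R>0$,
while the proof takes $R$ large. Estimate \eqref{rate} gives that bound outside any
fixed neighborhood of $R=1$. At $R=1$ the printed bound would force
$y_1(\cdot\,,T)=0$, and this is false already for $a=1$, $b=0$ and any $y_0\neq0$.

To see why, let $p$ solve $-\pt p-\Delta p=q_1$ with zero final and boundary data, so
that $M^*q_1=p|_\Qo$. By \eqref{system}, the bound $\rho_1\leq1$ and the energy
estimate for $p$,
\[
-(y_1(t),p(t))=\int_t^T\!\Big(\int_\omega\rho_0^2|v_1|^2\,dx
+\int_\Omega\rho_1^{-2}|q_1|^2\,dx\Big)ds
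\geq\int_t^T\|q_1\|^2\,ds\geq c\,\|p(t)\|^2 .
\]
Hence $\|p(t)\|\leq C\|y_1(t)\|$, and so $\|(\pt-\Delta)y_1(t)\|\leq C\|y_1(t)\|$. By
backward uniqueness \cite{LM,BT}, a function in
$H^1(\tau,T;L^2(\Omega))\cap L^2(\tau,T;H^2(\Omega)\cap H^1_0(\Omega))$ that satisfies
this inequality and vanishes at $t=T$ is zero. This applies to $y_1$ for every
$\tau\in(0,T)$, so $y_1(\cdot\,,T)=0$ implies $y_0=0$. This remark is not used
elsewhere.\Fin
\end{remark}

\section{The saddle-point theorems}\label{sec:lagr}

In this section $R>0$ is fixed and the weights are only assumed to satisfy \eqref{H0}.
The two squares announced in the Introduction are
\[
A(y,q):=\frac12\|\rho_Ry+\rho_R^{-1}q\|_Q^2,\qquad
B(v,q):=\frac12\|\rho_0v-\rho_0^{-1}M^*q\|_\Qo^2 .
\]
The second equation of \eqref{system} is $A(y,q)=0$, and the third is $B(v,q)=0$.

\subsection{The Lagrangian}

To state the theorem in the terms of \cite{FMS}, we set
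\begin{align*}
\Fb_R(z)&:=\frac12\|\rho_R(z+\yb)\|_Q^2,&
\Fb_R^*(u)&:=\frac12\|\rho_R^{-1}u\|_Q^2-(\yb,u)_Q,\\
G(v)&:=\frac12\|\rho_0v\|_\Qo^2,&
G^*(w)&:=\frac12\|\rho_0^{-1}w\|_\Qo^2 .
\end{align*}
These formulas serve as definitions; no property of convex conjugates is needed. We
have $I_R(v)=\Fb_R(Mv)+G(v)$. The dual problem is
\begin{equation}\label{dual}
\begin{cases}
\text{Minimize } J_R^*(q):=\Fb_R^*(-q)+G^*(M^*q),\\
\text{Subject to } q\in L^2(Q)
\end{cases}
\end{equation}
(in \cite{FMS}, $J_R^*(q)$ is written $\Phi_R^*(0,q)$ and its opposite is maximized),
and the Lagrangian is
\[
L_R(v,q):=\frac12\|\rho_0v\|_\Qo^2-\frac12\|\rho_R^{-1}q\|_Q^2-(q,Mv+\yb)_Q .
\]
As usual, $(v,q)\in\U\times L^2(Q)$ is a \emph{saddle-point} of $L_R$ if
\begin{equation}\label{saddle}
L_R(v,p)\leq L_R(v,q)\leq L_R(w,q)\qquad\forall p\in L^2(Q),\ \ \forall w\in\U.
\end{equation}

\begin{theorem}\label{thm:main}
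Assume \eqref{H0}, let $R>0$ and let $(y_R,v_R,q_R)$ be the solution of
\eqref{system}.
\begin{itemize}
\item[(a)] Problems \eqref{primal} and \eqref{dual} have unique solutions, namely
$v_R$ and $q_R$. In particular, these solutions satisfy
$Mv_R+\yb=-\rho_R^{-2}q_R$ and $v_R=\rho_0^{-2}M^*q_R$.

\item[(b)] One has $\max_qL_R(v,q)=I_R(v)$ for every $v\in\U$, and
$\min_vL_R(v,q)=-J_R^*(q)$ for every $q\in L^2(Q)$.

\item[(c)] The only saddle-point of $L_R$ is $(v_R,q_R)$, and
\[
\inf_vI_R(v)=\inf_v\sup_qL_R(v,q)=L_R(v_R,q_R)
=\sup_q\inf_vL_R(v,q)=\sup_q\big(-J_R^*(q)\big).
\]

\item[(d)] The pair $(v_R,q_R)$ is the only solution in $\U\times L^2(Q)$ of the
extremality relations
\[
\Fb_R(Mv)+\Fb_R^*(-q)=-(Mv,q)_Q,\qquad G(v)+G^*(M^*q)=(M^*q,v)_\Qo .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $(v,q)\in\U\times L^2(Q)$, write $A=A(Mv+\yb,q)$ and $B=B(v,q)$. By
Lemma~\ref{lem:system},
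\begin{equation}\label{zero}
A=B=0\quad\Longleftrightarrow\quad(v,q)=(v_R,q_R).
\end{equation}
Expanding the squares, we find
\[
A=\Fb_R(Mv)+\Fb_R^*(-q)+(Mv,q)_Q,\qquad B=G(v)+G^*(M^*q)-(M^*q,v)_\Qo ,
\]
so (d) is just \eqref{zero}. Since $L_R(v,q)=G(v)-\Fb_R^*(-q)-(Mv,q)_Q$, the same
expansions give
\begin{equation}\label{key}
\boxed{\,I_R(v)-A\;=\;L_R(v,q)\;=\;B-J_R^*(q).\,}
\end{equation}
For fixed $v$, the square $A$ vanishes at $q=-\rho_R^2(Mv+\yb)\in L^2(Q)$. For fixed
$q$, the square $B$ vanishes at $v=\rho_0^{-2}M^*q\in\U$. In view of \eqref{key}, this
proves (b). It also shows that the two inequalities in \eqref{saddle} mean $A=0$ and
$B=0$, respectively. By \eqref{zero}, $(v_R,q_R)$ is a saddle-point and there is no
other.

Finally, \eqref{key} gives $I_R(v)+J_R^*(q)=A+B$, which is nonnegative and vanishes
exactly at $(v_R,q_R)$. Taking first $q=q_R$ and then $v=v_R$, we get (a). The
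equalities in (c) follow from (a), (b) and \eqref{key} at $(v_R,q_R)$.
\end{proof}

\begin{remark}
Uniqueness in (c), and in \cite[Theorem~3.1]{FMS}, has to be understood in the sense
of \eqref{saddle}. The minimax value alone does not single out a pair. Indeed,
\eqref{key} gives $L_R(v_R,q_R+p)<m_R<L_R(v_R+w,q_R)$ for all $p\neq0$ and $w\neq0$,
so $L_R$ also takes the value $m_R$ on the segment joining these two points.\Fin
\end{remark}

\subsection{The Augmented Lagrangian}

The first equation of \eqref{system} provides a third square,
$D(y,v):=\frac12\|Mv+\yb-y\|_Q^2$. For $K\geq0$ and
$(y,v,q)\in L^2(Q)\times\U\times L^2(Q)$, let
\[
\mathcal{L}_{R,K}(y,v,q):=J_R(y,v)-(q,Mv+\yb-y)_Q+K\,D(y,v).
\]
For $K>0$ this is the Augmented Lagrangian of \cite{FMS}, and for $K=0$ it is the
function denoted there by $\mathcal{L}_R$. A triplet $(y,v,q)$ is a saddle-point if
\begin{equation}\label{saddleK}
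\mathcal{L}_{R,K}(y,v,p)\leq\mathcal{L}_{R,K}(y,v,q)\leq\mathcal{L}_{R,K}(z,w,q)
\qquad\forall p,z\in L^2(Q),\ \ \forall w\in\U.
\end{equation}

\begin{theorem}\label{thm:aug}
Assume \eqref{H0} and let $R>0$. For every $K\geq0$, the function $\mathcal{L}_{R,K}$
has exactly one saddle-point, namely $(y_R,v_R,q_R)$, and its value there is $m_R$. In
particular, neither the saddle-point nor the value depends on $K$.
\end{theorem}

\begin{proof}
Since $\mathcal{L}_{R,K}(y,v,\cdot)$ is affine, the first inequality in
\eqref{saddleK} holds for all $p$ if and only if $D(y,v)=0$. Suppose that this is so,
and put $E(z,w):=A(z,q)+B(w,q)$. Expanding the squares gives
\[
\mathcal{L}_{R,K}(z,w,q)=E(z,w)+K\,D(z,w)-J_R^*(q),
\]
so the second inequality says that $(y,v)$ minimizes $E+KD\geq0$. This certainly holds
if $E(y,v)=0$.

Conversely, let $(y',v'):=(-\rho_R^{-2}q,\rho_0^{-2}M^*q)$ be the point where $E$
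vanishes. At $(1-s)(y,v)+s(y',v')$, the function $E+KD$ equals
\[
(1-s)^2E(y,v)+s^2K\,D(y',v'),
\]
and this is minimal at $s=0$ only if $E(y,v)=0$.

The saddle-points are therefore exactly the solutions of \eqref{system}, and
Lemma~\ref{lem:system} applies. The value at $(y_R,v_R,q_R)$ is $J_R(y_R,v_R)=m_R$.
\end{proof}

\section{Summary and further comments}\label{sec:comments}

Each of the three equations in \eqref{system} is the vanishing of a square, and the
functionals of \cite{FMS} differ from one another by these squares. Once
\eqref{system} is solved, both saddle-point theorems follow by inspection.

The proofs of Lemma~\ref{lem:system} and Theorems~\ref{thm:main} and~\ref{thm:aug} use
the equation only through the facts that $M$ is bounded and $\yb\in L^2(Q)$. They
therefore apply unchanged to the Stokes system of \cite[Section~5]{FMS}, with $M$
regarded as an operator from $L^2(\Qo)^d$ into $L^2(Q)^d$. The same is true of
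Proposition~\ref{prop:conv}, provided that some control has finite cost.

Identity \eqref{key} also gives an error bound for the dual iterations. Let
$q\in L^2(Q)$ be arbitrary and take $v=\rho_0^{-2}M^*q$, so that $B=0$. Then
$I_R(v)-m_R\leq I_R(v)+J_R^*(q)=A$, and \eqref{pythagoras} yields
\[
\|v-v_R\|_\U\leq\|\rho_R(\Lambda_Rq+\yb)\|_Q .
\]
Here $\Lambda_Rq+\yb$ is the gradient of $J_R^*$ at $q$, which a gradient method for
\eqref{dual} computes at every step. This bound concerns the continuous problem and
does not include discretization errors.

\end{document}
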